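\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{mathpazo,amsmath,amssymb,amsthm,braket}
\usepackage[colorlinks=true]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{fact}{Fact}
\newtheorem{remark}{Remark}

\DeclareMathOperator{\tr}{Tr}
\newcommand{\Id}{\mathbb{I}}
\newcommand{\las}{\mathcal{L}}
\newcommand{\W}{\mathcal{W}}
\newcommand{\cone}{\mathcal{C}}
\newcommand{\lmax}{\lambda_{\max}}
\newcommand{\bA}{\mathbf{A}}
\newcommand{\bB}{\mathbf{B}}
\newcommand{\bC}{\mathbf{C}}
\newcommand{\bJ}{\mathbf{J}}
\newcommand{\bI}{\mathbf{I}}
\newcommand{\bV}{\mathbf{V}}
\newcommand{\bs}{\boldsymbol{\sigma}}

\title{Limits of the Quantum Lasserre Hierarchy for\\ Monogamy of Entanglement on Stars}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

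\begin{abstract}
We prove lower bounds on the level of the quantum Lasserre hierarchy needed to derive monogamy of entanglement inequalities on a star. The second level describes the Heisenberg energies on a triangle completely, through a nonlinear inequality of Parekh and Thompson, and it is exact for Quantum Max Cut (QMC) on stars with nonnegative weights. This suggests that some fixed level might describe all stars. We show that a linear level is necessary: level $k$ is not exact on an explicit star with $48k+4$ leaves and Heisenberg couplings $1$, $-1$ and $2$. A linear level is also necessary for QMC on positively weighted trees of diameter three. The gaps we prove for these $n$-qubit instances are $n^{-O(n)}$. For stars whose edges all carry the same positive two-qubit term of norm at most one, we determine the worst-case error of level $k$: it is $\Theta(1/k^2)$ per edge, with an upper bound independent of the number of leaves.
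\end{abstract}

\tableofcontents

\section{Introduction}

Approximation algorithms for local Hamiltonians need efficiently computable upper bounds on the maximum energy. The usual source is the quantum Lasserre hierarchy~\cite{PNA10}, whose level $k$, written $\las_k$, is a semidefinite program of size $n^{O(k)}$ with value $\nu_k(H)\geq\lmax(H)$. Its second level already enforces forms of monogamy of entanglement, which limit the energy available on edges that share a qubit. Parekh and Thompson~\cite{PT22} used this to obtain an optimal product-state approximation for Quantum Max Cut (QMC), and asked whether low levels yield broader classes of monogamy bounds. We study how far this approach extends on stars.

\paragraph{Triangles and stars.}
Let $S_{ij}$ be the SWAP operator on qubits $i,j$, and let $s_{ij}$ be its expectation. A QMC Hamiltonian is $\sum_{ij}w_{ij}(\Id-S_{ij})/2$ with $w_{ij}\geq0$. The main tool of~\cite{PT22} is that the values $p,q,r$ of $s_{ij}$ on a triangle satisfy
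\[
0\leq p+q+r\leq 3,\qquad p^2+q^2+r^2+2(p+q+r)-2(pq+pr+qr)\leq 3
\]
in every $\las_2$ solution. These inequalities cut out exactly the triples attained by quantum states (see~\cite{EW01}). Thus $\las_2$ is exact on a triangle for Heisenberg couplings of either sign.

Parekh and Thompson expected their nonlinear inequality to have a generalization to stars. For nonnegative weights it does. Takahashi, Rayudu, Zhou, King, Thompson and Parekh~\cite{T23} proved that a relaxation implied by $\las_2$ is exact for QMC on every weighted star. This recovers the part of the feasible region that governs optimal asymmetric cloning~\cite{KKR09}. They deduced exactness for a special family of double stars as well.

\paragraph{Main result.}
We show that no fixed level describes the whole feasible region of $(s_{01},\dots,s_{0d})$ on a star with center $0$.

\begin{theorem}\label{thm:main}
Let $k\geq1$ and $N\geq16k+1$. On a star with $3N+1$ leaves, give $N$ edges weight $w_i=1$, give $N$ edges weight $w_i=-1$, and give $N+1$ edges weight $w_i=2$. Then $H_N=-\sum_i w_iS_{0i}$ satisfies
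\[
\nu_k(H_N)\geq\lmax(H_N)+N^{-O(N)}.
\]
\end{theorem}

Since $\las_{d+1}$ is exact on $d+1$ qubits, the level needed to prove every valid linear inequality in $s_{01},\dots,s_{0d}$ is $\Theta(d)$. The negative weights can be removed by passing to a \emph{double star}, a tree with exactly two vertices that are not leaves.

\begin{theorem}\label{thm:qmc}
For every $k\geq1$ there is a QMC Hamiltonian $H$ on a double star with $n=48k+7$ vertices and positive integer weights of size $n^{O(n)}$ such that $\nu_k(H)\geq(1+n^{-O(n)})\lmax(H)$.
\end{theorem}

So the level needed to solve weighted QMC exactly on trees jumps from at most $2$ at diameter two to $\Theta(n)$ at diameter three. These gaps are very small. They rule out exact descriptions and do not limit the known constant-factor approximations.

\paragraph{Extensions to positive terms.}
Parekh and Thompson also treat \emph{strictly quadratic} Hamiltonians, whose terms are positive and have no $1$-local parts. For this class an inverse-polynomial gap appears already on unweighted stars, and we find its order.

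\begin{theorem}\label{thm:rate}
Let $h$ be a two-qubit operator with $0\preceq h\preceq\Id$, and let $H=\sum_{i=1}^dh_{0i}$.
\begin{enumerate}
\item For the strictly quadratic term $h=(2\Id+X\otimes X+Y\otimes Y)/4$ and $d=4k$,
\[
\nu_k(H)-\lmax(H)\geq\frac{d}{32k(4k+1)}.
\]
\item For every such $h$ and all $d,k\geq1$, we have $\nu_k(H)-\lmax(H)=O(d/k^2)$, with an absolute constant.
\end{enumerate}
\end{theorem}

Equivalently, error $\varepsilon$ per edge on all such stars requires, and is achieved at, level $\Theta(\varepsilon^{-1/2})$. The inequality that $\las_k$ misses in the first part is the optimal bound for phase-covariant cloning into an even number of copies~\cite{DM03}.

\paragraph{Why consider stars?}
Many analyses of QMC algorithms bound the energy around one vertex at a time~\cite{AGM20,PT21,PT22,LP24}. Stars are also an unusually favorable case for the hierarchy. The classical Ising problem on a tree is solved by $\las_1$ for couplings of any sign, and the Heisenberg star is Gaudin's integrable model~\cite{Gau76}. Our obstructions therefore do not come from classical frustration.

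\paragraph{Earlier work.}
The closest lower bounds we know are in~\cite{T23}, where the lowest level of a hierarchy built from SWAP operators is shown to be inexact on odd cliques and on certain weighted crown graphs. High-level lower bounds for other Hamiltonians can be inherited from classical problems, as in~\cite{KN25}, but those instances are not trees. Theorem~\ref{thm:rate}(1) builds on Grigoriev's knapsack bound~\cite{Gri01}.

For upper bounds, rates of order $1/k^2$ are known for separability and for optimization on the sphere~\cite{NOP09,FF21}. Almasi et al.~\cite{ABRB26} and Klep et al.~\cite{KLM26} adapt the kernel method of~\cite{FF21} to Pauli Hamiltonians. Their bounds hold on all interaction graphs, and become small when $k$ is proportional to $n$. Theorem~\ref{thm:rate}(2) also uses a kernel, with a rate that does not depend on $n$.

\paragraph{Open questions.}
Does the $O(1/k^2)$ bound hold when every edge of the star has its own term? Is the error on Heisenberg stars exponentially small in $k$? Does QMC on trees have a relative gap that is inverse polynomial in $k$?

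\section{Preliminaries}

The \emph{degree} of an operator on qubits is the largest number of nonidentity factors in a term of its Pauli expansion. Coefficients may be complex. We write scalars for multiples of $\Id$, and all implicit constants are absolute.

\subsection{Quantum Lasserre Hierarchy}

\begin{definition}[Level $k$]
Let $\Sigma_k$ be the cone of sums $\sum_\alpha Q_\alpha^\dagger Q_\alpha$ with each $Q_\alpha$ of degree at most $k$. A \emph{level-$k$ pseudo-state} is a linear functional $\omega$ on operators of degree at most $2k$ that is nonnegative on $\Sigma_k$ and has $\omega(\Id)=1$. We set $\nu_k(H)=\max_\omega\omega(H)$.
\end{definition}

The maximally mixed state is strictly feasible, so semidefinite programming duality gives
\begin{equation}\label{eq:dual}
\nu_k(H)=\min\{\nu:\nu-H\in\Sigma_k\}.
\end{equation}

\begin{remark}[Other versions]
This is the complex vector program of~\cite{PT22}. The real version, which uses only Hermitian $Q_\alpha$, imposes fewer constraints, and level $\ell$ of the SWAP hierarchy of~\cite{T23} is implied by $\las_{2\ell}$. Our lower bounds therefore carry over to both. Our upper bound concerns the complex version.
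\end{remark}

\subsection{Collective Spins}

Write $\bs_i=(X_i,Y_i,Z_i)$. For a set $A$ of leaves, let $\bA=\frac12\sum_{i\in A}\bs_i$ and $\hat A=\bs_0\cdot\bA$. The operator $\bA^2$ equals $j(j+1)$ on the subspace of spin $j$. Vectors symmetric in $A$ have $j=|A|/2$. For disjoint sets $A,B$, the Pauli relations give
\begin{equation}\label{eq:spin}
\hat A^2=\bA^2-\hat A,\qquad \hat A\hat B+\hat B\hat A=2\,\bA\cdot\bB.
\end{equation}

\section{Construction and Analysis Overview}

\subsection{The Heisenberg Instance}

Let $A,B,C$ be the sets of leaves with weights $1,-1,2$ in Theorem~\ref{thm:main}. Define
\[
\bJ=\bA+\bB,\qquad K=\hat A+\hat B+1,\qquad D=\hat A-\hat B,\qquad T=2\hat C+1.
\]
Then $-H_N=N+D+T$. If $E$ is the least eigenvalue of $D+T$, an exact certificate must express
\[
L:=\lmax(H_N)-H_N=D+T-E
\]
as a sum of squares. Each of $\|K\|$, $\|D\|$, $\|T\|$, $|E|$ and $\|L\|$ is $O(N)$.

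Let $\Gamma$ be the group generated by simultaneous $SU(2)$ rotations of all qubits and by permutations within $A$, within $B$ and within $C$. An operator is \emph{invariant} if it commutes with $\Gamma$. Let $\W$ be the space of vectors that are fixed by these permutations and have total spin $N/2$, with $z$-component $N/2$. Invariant operators preserve $\W$. Lemmas~\ref{lem:ground} and~\ref{lem:chain} show that $L$ is tridiagonal on $\W$, and that its kernel there is spanned by a unit vector $\psi$.

\begin{definition}[Bandwidth]
For $0\leq j\leq N$, let $\Pi_j$ project onto the eigenspace $\bJ^2=j(j+1)$. An operator $R$, on all qubits or on $\W$, has \emph{bandwidth} at most $m$ if $\Pi_iR\Pi_j=0$ whenever $|i-j|>m$.
\end{definition}

A Pauli term with $m$ factors in $A\cup B$ transforms, under rotations of those qubits, within a product of $m$ spin-$1$ representations. By the Clebsch--Gordan rule it has bandwidth at most $m$. In particular, $K,D,T$ have bandwidth at most $1$.

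\subsection{Technical Overview}

\paragraph{Heisenberg stars.}
If $L=\sum_\alpha Q_\alpha^\dagger Q_\alpha$, then every $Q_\alpha$ annihilates $\psi$. We show that an invariant operator of low degree can annihilate $\psi$ only by being a left multiple of $L$ on $\W$. This follows from two facts.

\begin{fact}[Section~\ref{sec:normal}]\label{fact:normal}
If $F$ is invariant and has degree at most $m$, then on $\W$
\[
F=f(K)+g(K)D+RL,
\]
where $f,g$ are polynomials of degree at most $m$ and $R$ has bandwidth at most $m$.
\end{fact}

\begin{fact}[Section~\ref{sec:rigid}]\label{fact:rigid}
If $f,g$ are polynomials of degree at most $N-2$, then all their coefficients have modulus at most $N^{O(N)}\,\|(f(K)+g(K)D)\psi\|$.
\end{fact}

The equation $L\psi=0$ is a three-term recurrence. Away from its two ends it has a second solution $\phi$. By the two facts, a low-degree certificate that vanishes on $\psi$ also vanishes on $\phi$ in the middle of the range. This forces the Wronskian of $\psi$ and $\phi$ to be zero, which is impossible for independent solutions.

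\paragraph{Positive terms.}
The maximum energy of the star in Theorem~\ref{thm:rate}(1) depends on the parity of $d$. We show that $\las_k$ accepts a Dicke state of half-integer weight, which ignores this parity. For the upper bound we use a polynomial kernel in the total spin of the leaves. It is accurate when that spin is maximal, and a constant-degree certificate handles smaller spins.

\paragraph{Organization.}
Section~\ref{sec:heis} proves Theorem~\ref{thm:main}, and Section~\ref{sec:positive} proves Theorem~\ref{thm:rate}. Appendix~\ref{sec:double} derives Theorem~\ref{thm:qmc} from Theorem~\ref{thm:main}.

\section{Lower Bound for Heisenberg Stars}\label{sec:heis}

\subsection{A Tridiagonal Form}

The first lemma is a case of the theorem of Lieb and Mattis~\cite{LM62}. We recall their argument.

\begin{lemma}\label{lem:ground}
The space $\W$ contains a unit vector $\psi$ with $L\psi=0$.
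\end{lemma}
\begin{proof}
Work in the span of strings of Hamming weight $\lfloor(3N+2)/2\rfloor$, which meets every spin multiplet. Compare $L$ with $L'=(\bs_0/2+\bB)\cdot(\bA+\bC)$. After conjugation by $\prod_{i\in A\cup C}Z_i$, both are irreducible matrices with nonpositive off-diagonal entries. By Perron--Frobenius, each has a unique lowest eigenvector, and it is positive. The one for $L$ is therefore fixed by the permutations in $\Gamma$, has a definite total spin, and is not orthogonal to the one for $L'$.

The minimum of $L'$ occurs only when its two spins take their maximal values $(N+1)/2$ and $(2N+1)/2$ and the total spin is their difference $N/2$. So the lowest eigenvector of $L$ has total spin $N/2$. Raising its $z$-component gives $\psi$.
\end{proof}

Define the polynomials and the operator
\[
q(x)=N+2+2x(x-1),\qquad u(x)=q(x)^2-(N+2)^2(2x-1)^2,\qquad U=(2K-1)T+q(K).
\]
With $y=x(x-1)$, we have $u(x)=4y\,(y-(N+1)(N+2))$. The relations below are of the kind found in the degenerate double affine Hecke algebra of rank one~\cite{Gro07}, though we need none of that theory.

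\begin{lemma}\label{lem:relations}
On $\W$ we have $\bJ^2=K(K-1)$ and
\begin{align}
DK&=-KD,& D^2&=(N+1)^2-K^2,\label{eq:D}\\
TK&=(1-K)T-q(K),& T^2&=(N+2)^2,\label{eq:T}\\
UK&=(1-K)U,& U^2&=u(K).\label{eq:U}
\end{align}
\end{lemma}
\begin{proof}
The first identity is~\eqref{eq:spin} for $A\cup B$. On $\W$ we have $\bA^2=\bB^2=N(N+2)/4$ and $\bC^2=(N+1)(N+3)/4$. Hence
\begin{align*}
(K-1)D+D(K-1)&=2(\hat A^2-\hat B^2)=-2D,\\
(K-1)^2+D^2&=2(\hat A^2+\hat B^2)=N(N+2)-2(K-1),
\end{align*}
which gives~\eqref{eq:D}. Next, $T^2=4\bC^2+1=(N+2)^2$. Expanding the squared total spin gives
\[
N(N+2)/4=\bJ^2+\bC^2+3/4+2\,\bJ\cdot\bC+\hat A+\hat B+\hat C.
\]
Together with~\eqref{eq:spin}, this yields
\[
TK+KT-T=4\,\bJ\cdot\bC+2(\hat A+\hat B+\hat C)+1=-(N+2)-2\bJ^2=-q(K),
\]
which is~\eqref{eq:T}. Substitution gives $UK=(1-K)U$. Finally, $T$ commutes with $\bJ^2$ and hence with $q(K)$, and $T(2K-1)=-(2K-1)T-2q(K)$. So $U^2=q(K)^2-(2K-1)^2T^2$.
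\end{proof}

\begin{lemma}\label{lem:chain}
The space $\W$ has an orthonormal basis of vectors $e_x$ with $Ke_x=xe_x$, indexed in the order
\[
x=1,\,-1,\,2,\,-2,\,\dots,\,N,\,-N,\,N+1.
\]
In this basis $D$ is real, and $L$ is real and tridiagonal with all entries next to the diagonal at most $-1$. After a choice of phase, every coordinate of $\psi$ is at least $N^{-O(N)}$.
\end{lemma}
\begin{proof}
The spins of $A$ and $B$ couple to each $j\in\{0,\dots,N\}$ once. Adding the center gives spin $j+\frac12$, where $K=j+1$, or spin $j-\frac12$ when $j\geq1$, where $K=-j$. Each of these spins lies in $[\frac12,N+\frac12]$, so it couples with the spin $(N+1)/2$ of $C$ to total spin $N/2$ exactly once. This gives the basis.

By~\eqref{eq:D}, $D$ only links $j$ to $-j$ for $1\leq j\leq N$, with an entry of squared modulus $(N+1)^2-j^2\geq1$. By~\eqref{eq:U}, the off-diagonal part of $T=(2K-1)^{-1}(U-q(K))$ only links $-j$ to $j+1$. With $y=j(j+1)$, that entry has squared modulus
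\[
\frac{-u(-j)}{(2j+1)^2}=\frac{4y}{4y+1}\big((N+1)(N+2)-y\big)\geq1.
\]
These links form a path in the stated order, so we may choose phases that make them all negative. By Perron--Frobenius, we may take $\psi$ positive. The equation $L\psi=0$ then shows that neighboring coordinates have ratio at most $\|L\|=O(N)$. There are $2N+1$ coordinates and $\|\psi\|=1$, which gives the last claim.
\end{proof}

On $\W$, the range of $\Pi_j$ is spanned by $e_{-j}$ and $e_{j+1}$, or by $e_1$ alone if $j=0$.

\subsection{Ruling Out a Low-Degree Certificate}

We now prove the main theorem from Facts~\ref{fact:normal} and~\ref{fact:rigid}.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Let $\varepsilon=\nu_k(H_N)-\lmax(H_N)$. We may assume $\varepsilon\leq1$. By~\eqref{eq:dual}, $L+\varepsilon=\sum_\alpha Q_\alpha^\dagger Q_\alpha$ with each $Q_\alpha$ of degree at most $k$. Let $F_j$ be the average of $\sum_\alpha Q_\alpha^\dagger\Pi_jQ_\alpha$ under conjugation by $\Gamma$. Since $L$ and the $\Pi_i$ are invariant,
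\begin{equation}\label{eq:pieces}
F_j\succeq0,\qquad\sum_jF_j=L+\varepsilon,\qquad\Pi_iF_j=0\ \text{ if }|i-j|>k.
\end{equation}
It follows that
\begin{equation}\label{eq:smallpsi}
\|F_j\psi\|^2\leq\|F_j\|\braket{\psi|F_j|\psi}=O(N\varepsilon).
\end{equation}

Put $t=8k+1$. Define $\phi\in\W$ by setting $\phi_t=0$ and $\phi_{-t}=1$, and solving the recurrence $(L\phi)_x=0$ in both directions. This satisfies all rows except possibly $x=1$ and $x=N+1$. By Lemma~\ref{lem:chain},
\begin{equation}\label{eq:phi}
\Pi_iL\phi=0\ \text{ for }1\leq i\leq N-1,\qquad\|\phi\|\leq N^{O(N)}.
\end{equation}
We claim that
\begin{equation}\label{eq:smallphi}
\|F_j\phi\|\leq N^{O(N)}\sqrt\varepsilon\qquad\text{for }t-k\leq j<t+k.
\end{equation}

Fix such a $j$. By~\eqref{eq:pieces} it suffices to bound $\Pi_iF_j\phi$ for $|i-j|\leq k$, and then $6k+1\leq i\leq10k$. Let $p$ be the polynomial of degree $2k$ with $p(l(l+1))=\delta_{lj}$ for all integers $l$ with $|l-i|\leq k$. Set
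\[
F=\sum_lp(l(l+1))F_l.
\]
Then $\Pi_iF=\Pi_iF_j$ by~\eqref{eq:pieces}. Moreover, $F$ is the $\Gamma$-average of $\sum_\alpha Q_\alpha^\dagger p(\bJ^2)Q_\alpha$, so it is invariant and has degree at most $6k$. Write $F=f(K)+g(K)D+RL$ by Fact~\ref{fact:normal}.

The interpolation nodes are distinct integers, so $|p(l(l+1))|\leq N^{O(N)}$ for $0\leq l\leq N$. Hence~\eqref{eq:smallpsi} gives
\[
\|(f(K)+g(K)D)\psi\|=\|F\psi\|\leq N^{O(N)}\sqrt\varepsilon.
\]
Since $6k\leq N-2$, Fact~\ref{fact:rigid} bounds all coefficients of $f$ and $g$ by $N^{O(N)}\sqrt\varepsilon$. The operator $R$ has bandwidth at most $6k$, and $[i-6k,i+6k]\subseteq[1,N-1]$. So $\Pi_iRL\phi=0$ by~\eqref{eq:phi}. Thus $\Pi_iF_j\phi=\Pi_i(f(K)+g(K)D)\phi$, which proves~\eqref{eq:smallphi}.

Now let $P=\sum_{i<t}\Pi_i$. The only link of $L$ across this cut joins $e_t$ to $e_{-t}$, so
\[
|\braket{\phi|[L,P]|\psi}|=|L_{-t,t}|\,|\phi_{-t}\psi_t-\phi_t\psi_{-t}|\geq\psi_t\geq N^{-O(N)}.
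\]
On the other hand, $F_j$ commutes with $P$ unless $t-k\leq j<t+k$. Therefore
\[
|\braket{\phi|[L,P]|\psi}|\leq\sum_{j=t-k}^{t+k-1}\big(\|F_j\phi\|+\|\phi\|\,\|F_j\psi\|\big)\leq N^{O(N)}\sqrt\varepsilon.
\]
The two bounds give $\varepsilon\geq N^{-O(N)}$.
\end{proof}

\subsection{A Normal Form for Invariant Operators}\label{sec:normal}

\begin{lemma}\label{lem:words}
An invariant operator of degree at most $m$ is a linear combination of products of at most $m$ factors from $\{K,D,T\}$.
\end{lemma}
\begin{proof}
Let $\mathcal U_m$ be the span of products of an operator on the center with at most $m$ components of $\bA,\bB,\bC$. Reordering the components in such a product changes it by an element of $\mathcal U_{m-1}$. The average of a Pauli term with $m$ leaf factors over the permutations in $\Gamma$ is a multiple of such a product, up to averages of terms with fewer leaf factors. By induction it lies in $\mathcal U_m$. It remains to show, by induction on $m$, that rotation-invariant elements of $\mathcal U_m$ are polynomials of degree at most $m$ in $\hat A,\hat B,\hat C$. For $m=0$ they are scalars.

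The invariant tensors of $SO(3)$ are spanned by products of Kronecker and Levi-Civita tensors~\cite{Weyl}. So, modulo $\mathcal U_{m-1}$, an invariant element of $\mathcal U_m$ is a combination of products of
\[
\hat V_1,\qquad\bV_1\cdot\bV_2,\qquad\bs_0\cdot(\bV_1\times\bV_2),\qquad\bV_1\cdot(\bV_2\times\bV_3),
\]
with $m$ vectors $\bV_i\in\{\bA,\bB,\bC\}$ in total. Up to terms with fewer spin factors, the last three expressions equal
\[
\tfrac12\{\hat V_1,\hat V_2\},\qquad\tfrac1{2i}[\hat V_1,\hat V_2],\qquad\tfrac1{4i}\{\hat V_1,[\hat V_2,\hat V_3]\}.
\]
Subtracting the resulting polynomial in $\hat A,\hat B,\hat C$ leaves an invariant element of $\mathcal U_{m-1}$, which completes the induction. Finally, $\hat A,\hat B,\hat C$ are affine functions of $K,D,T$.
\end{proof}

\begin{proof}[Proof of Fact~\ref{fact:normal}]
Let $\mathcal M_m$ be the space of operators $f(K)+g(K)D+RL$ on $\W$ with $\deg f\leq m$, $\deg g\leq m-1$, and $R$ of bandwidth at most $m$. Since $D=E-T+L$, using $T$ in place of $D$ defines the same space. We have $\Id\in\mathcal M_0$. By Lemma~\ref{lem:words}, it suffices to show that left multiplication by each of $K,D,T$ maps $\mathcal M_m$ into $\mathcal M_{m+1}$.

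The bandwidth of $R$ grows by at most one, and the claim for $K$ is clear. For $D$, equation~\eqref{eq:D} gives
\[
D\big(f(K)+g(K)D\big)=g(-K)\big((N+1)^2-K^2\big)+f(-K)D.
\]
For $T$, iterating~\eqref{eq:T} shows that $Tp(K)=p(1-K)T+\tilde p(K)$ for every polynomial $p$, with $\deg\tilde p\leq\deg p+1$. Hence
\[
T\big(f(K)+g(K)T\big)=\tilde f(K)+(N+2)^2g(1-K)+\big(f(1-K)+\tilde g(K)\big)T.
\]
Both right-hand sides lie in $\mathcal M_{m+1}$.
\end{proof}

\subsection{No First-Order Relation of Low Degree}\label{sec:rigid}

If $f(K)+g(K)D$ annihilated $\psi$, the ratios of consecutive coordinates of $\psi$ would be governed by a rational function. We exclude this by looking far outside the spectrum of $K$, where that function would have to solve a quadratic equation with no real root. Tests at infinity of this kind are familiar from the search for hypergeometric solutions of recurrences~\cite{Pet92}.

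\begin{proof}[Proof of Fact~\ref{fact:rigid}]
Since $K,D,\psi$ are real, we may treat real and imaginary parts separately. So assume that $f,g$ are real and that their largest coefficient has modulus $1$. Let $\xi=(f(K)+g(K)D)\psi$. We must show $\|\xi\|\geq N^{-O(N)}$.

Define $f_1(x)=(2x-1)(f(x)+Eg(x))+q(x)g(x)$ and
\begin{align*}
P_1(x)&=f(x)f(-x)-\big((N+1)^2-x^2\big)g(x)g(-x),\\
P_2(x)&=f_1(x)f_1(1-x)-u(x)g(x)g(1-x).
\end{align*}
Both $P_1$ and $P_2$ have degree at most $2N$. From $D\psi=(E-T)\psi$ we get $(2K-1)\xi=(f_1(K)-g(K)U)\psi$. Equations~\eqref{eq:D} and~\eqref{eq:U} then give
\[
P_1(K)\psi=\big(f(-K)-g(K)D\big)\xi,\qquad P_2(K)\psi=\big(f_1(1-K)+g(K)U\big)(2K-1)\xi.
\]
Every coordinate of $\psi$ is at least $N^{-O(N)}$. So $|P_1|$ and $|P_2|$ are at most $N^{O(N)}\|\xi\|$ at the $2N+1$ eigenvalues of $K$. Let $c_0$ be a large absolute constant, fixed below. Lagrange interpolation gives
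\begin{equation}\label{eq:Pupper}
|P_1(x)|,\ |P_2(x)|\leq N^{O(N)}\|\xi\|\qquad\text{for }|x|\leq8c_0N^2.
\end{equation}

For a lower bound, consider the complex polynomial $z(x)=f(x)+ixg(x)$. It has fewer than $N$ roots and a coefficient of modulus at least $1$. Choose $x\in[4c_0N^2,8c_0N^2]$ so that both $x$ and $-x$ are at distance at least $c_0N$ from every root. This is possible because each root excludes length at most $4c_0N$. Every root $\rho$ satisfies $1+|\rho|\leq(2+x)|{\pm x}-\rho|$. Factoring $z$ therefore gives
\[
|z(\pm x)|\geq(2+x)^{-N},\qquad z(1-x)=z(-x)\big(1+O(1/c_0)\big).
\]
For real $y$ we have $f(y)=\operatorname{Re}z(y)$ and $yg(y)=\operatorname{Im}z(y)$. Since $|E|=O(N)$, for $y\in\{x,1-x\}$ this implies
\[
f_1(y)=2y\big(\operatorname{Re}z(y)+\operatorname{Im}z(y)+O(|z(y)|/c_0)\big).
\]
Also $u(x)=4x^2(1-x)^2(1+O(1/c_0))$. Write $z(x)=|z(x)|(a+ib)$ and $z(-x)=|z(-x)|(a'+ib')$, and set $\zeta=|z(x)z(-x)|$. Substitution yields
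\begin{align*}
\frac{P_1(x)}{\zeta}&=aa'-bb'+O(1/c_0),\\
\frac{P_2(x)}{4x(1-x)\zeta}&=(a+b)(a'+b')-bb'+O(1/c_0).
\end{align*}
The two main terms are the coordinates of
\[
\begin{bmatrix}a&-b\\a+b&a\end{bmatrix}\begin{bmatrix}a'\\b'\end{bmatrix}.
\]
This matrix has determinant $a^2+ab+b^2\geq\frac12$ and norm at most $2$, so the image of the unit vector $(a',b')$ has length at least $\frac14$. For large enough $c_0$, one of $|P_1(x)|$ and $|P_2(x)|$ is therefore at least $\zeta/10\geq N^{-O(N)}$. Comparing with~\eqref{eq:Pupper} completes the proof.
\end{proof}

\section{Positive Hamiltonians on Unweighted Stars}\label{sec:positive}

In this section $\bJ=(J_1,J_2,J_3)$ denotes the total spin of all $d$ leaves.

\subsection{A Dicke State of Half-Integer Weight}

Let $n=d+1=4k+1$, and write $(r)_a=r(r-1)\cdots(r-a+1)$. Tensor products of $\Id$, $\ket1\!\bra0$, $\ket0\!\bra1$ and $\ket1\!\bra1$ form a basis of operators compatible with degree. If such a product $F$ has $a$, $a'$ and $b$ factors of the last three kinds, call $a-a'$ its \emph{charge}. For real $r$, define $\omega_r(F)=0$ if the charge is nonzero, and otherwise
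\[
\omega_r(F)=\frac{(r)_{a+b}\,(n-r)_a}{(n)_{2a+b}}.
\]
Extend $\omega_r$ linearly. Then $\omega_r(F)$ is a polynomial in $r$ of degree at most $\deg F$. For integers $0\leq r\leq n$, counting strings shows that $\omega_r$ is the expectation in the Dicke state, the uniform superposition of all strings of weight $r$.

We identify diagonal operators with functions on $\{0,1\}^n$. On these, $\omega_r$ is Grigoriev's knapsack functional, which has the following property.

\begin{lemma}[\cite{Gri01}; see also Appendix C of~\cite{LPWY16}]\label{lem:knapsack}
If $k-1<r<n-k+1$, then $\omega_r(g^2)\geq0$ for every real polynomial $g$ on $\{0,1\}^n$ of degree at most $k$.
\end{lemma}

\begin{lemma}\label{lem:dicke}
The functional $\omega_{n/2}$ is a level-$k$ pseudo-state.
\end{lemma}
\begin{proof}
Charges add under multiplication and change sign under adjoints. So it suffices to prove $\omega_{n/2}(Q^\dagger Q)\geq0$ when $Q$ has degree at most $k$ and a single charge $\ell$. Flipping all bits exchanges $\omega_r$ with $\omega_{n-r}$, first for integers $r$ and then as polynomials. Hence we may assume $0\leq\ell\leq k$.

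The row sum $g(y)=\sum_x\braket{y|Q|x}$ is a complex polynomial of degree at most $k$ in $y\in\{0,1\}^n$. For an integer $0\leq r\leq n-\ell$, the operator $Q$ maps the Dicke state of weight $r$ to
\[
\binom nr^{-1/2}\sum_{|y|=r+\ell}g(y)\ket y.
\]
Taking squared norms gives
\[
(r+\ell)_\ell\;\omega_r(Q^\dagger Q)=(n-r)_\ell\;\omega_{r+\ell}(|g|^2).
\]
Both sides are polynomials in $r$ of degree at most $2k+\ell$, and they agree at $n-\ell+1>2k+\ell$ points. They therefore agree at $r=n/2$. There both falling factorials are positive, and $2k<r+\ell<3k+1$. Apply Lemma~\ref{lem:knapsack} to the real and imaginary parts of $g$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:rate}(1)]
Let $H'=\sum_i(X_0X_i+Y_0Y_i)=2(X_0J_1+Y_0J_2)$, so that $H=d/2+H'/4$. Since $d$ is even, $J_3$ has integer eigenvalues, and
\[
(H')^2=4\big(\bJ^2-J_3(J_3+Z_0)\big)\preceq4\bJ^2\preceq d(d+2).
\]
On the other hand, $\omega_{n/2}(X_0X_i+Y_0Y_i)=4(n/2)^2/(n(n-1))=n/d$, so $\omega_{n/2}(H')=d+1$. By Lemma~\ref{lem:dicke},
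\[
\nu_k(H)-\lmax(H)\geq\frac{d+1-\sqrt{d(d+2)}}4\geq\frac1{8(d+1)}=\frac{d}{32k(4k+1)}.\qedhere
\]
\end{proof}

\subsection{A Matching Certificate}

Assume $d\geq3$, and put $s=d/2$, $c=s(s+1)$ and $c'=s(s-1)$. Expand $h=h^{(0)}\otimes\Id+\sum_ah^{(a)}\otimes\sigma^a$, where $\sigma^1,\sigma^2,\sigma^3$ are $X,Y,Z$. Then
\[
G:=\lmax(H)-H=G_0+G_1,\qquad G_0=\lmax(H)-d\,h^{(0)},\qquad G_1=-2\sum_ah^{(a)}J_a.
\]
The operator $G_0$ is the normalized partial trace of $G$ over the leaves, so $0\preceq G_0\preceq d$.

\begin{definition}[Symmetric certificates]
Let $\Omega=[0,c']\cup\{c\}$. Let $\cone_m$ be the cone generated by operators $p(\bJ^2)R^\dagger R$. Here $p$ is a real polynomial of degree at most $m$ that is nonnegative on $\Omega$, and $R$ is a polynomial of degree at most $m$ in $J_1,J_2,J_3$ whose coefficients are operators on the center.
\end{definition}

\begin{lemma}\label{lem:cone}
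For $m\geq1$ we have $\cone_m\subseteq\Sigma_{O(m)}$.
\end{lemma}
\begin{proof}
We use the univariate representation theorem of Kuhlmann, Marshall and Schwartz~\cite{KMS05}. It states that a polynomial $p(y)$ nonnegative on $\Omega$ is a sum of terms of degree at most $\deg p$, each a square times a product of some of
\[
y,\qquad c-y,\qquad(c-y)(c'-y).
\]
Let $P_e$ be the singlet projector on a pair $e$ of leaves. Then
\[
\bJ^2=\sum_aJ_a^2,\qquad c-\bJ^2=2\sum_eP_e,\qquad(c-\bJ^2)(c'-\bJ^2)=4\sum_e\sum_{e':\,e'\cap e=\emptyset}P_eP_{e'}.
\]
The third identity follows from the second, applied also to the $d-2$ leaves outside $e$, because a singlet has no spin. Each right-hand side is a sum of squares of operators of degree at most $4$ that commute with $\bJ^2$. Products of these three expressions are therefore sums of squares as well. So $p(\bJ^2)\in\Sigma_{O(m)}$, and $p(\bJ^2)R^\dagger R=R^\dagger p(\bJ^2)R\in\Sigma_{O(m)}$.
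\end{proof}

The next lemma uses a sum of squares as a Choi matrix, as in~\cite[Lemma 5]{ABRB26}.

\begin{lemma}\label{lem:choi}
Let $\bI=(I_1,I_2,I_3)$ be an auxiliary spin. Let $\Theta$ be a sum of terms $R^\dagger R$, where each $R$ is a matrix on the auxiliary space whose entries are polynomials of degree at most $m$ in $J_1,J_2,J_3$ with scalar coefficients. If operators $F_0,\dots,F_3$ on the center satisfy $F:=F_0\otimes\Id+\sum_aF_a\otimes I_a\succeq0$, then
\[
F_0\tr[\Theta]-\sum_aF_a\tr[I_a\Theta]\in\cone_m,
\]
where the traces are over the auxiliary space.
\end{lemma}
\begin{proof}
Write $F=M^\dagger M$, and index blocks by a basis of the auxiliary space. For $\Theta=R^\dagger R$,
\[
\sum_{i,j}F_{ij}\Theta_{ij}=\sum_{l,l'}\Big(\sum_iM_{li}R_{l'i}\Big)^\dagger\Big(\sum_jM_{lj}R_{l'j}\Big)\in\cone_m.
\]
The left side is $F_0\tr[\Theta]+\sum_aF_a\tr[I_a^T\Theta]$. In the standard basis, a rotation by $\pi$ about the second axis conjugates each $I_a^T$ to $-I_a$. Apply the identity to the rotated $\Theta$.
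\end{proof}

Our first certificate has constant degree and loses nothing when the leaves have spin below $s$. Put $z(y)=(y-c')/(2s-1)$. Then $z\leq0$ on $[0,c']$, and $0<z(c)\leq2$.

\begin{lemma}\label{lem:coarse}
There is an operator $0\preceq E_0\preceq\Id$ on the center with $G+2z(\bJ^2)E_0\in\cone_1$.
\end{lemma}
\begin{proof}
Let $\tau=2\,\bI\cdot\bJ$ for an auxiliary spin $\frac12$, and write $z=z(\bJ^2)$. Since $\tau^2=\bJ^2-\tau$,
\[
s+z+\tau=\frac{(s+\tau)^2}{2s-1},\qquad s+z-\tau=\frac{(s-1-\tau)^2}{2s-1}+1.
\]
By Lemma~\ref{lem:choi}, every positive two-qubit operator $F_0\otimes\Id+\sum_aF_a\otimes\sigma^a$ satisfies
\begin{equation}\label{eq:signs}
(s+z)F_0\pm\sum_aF_aJ_a\in\cone_1
\end{equation}
for both signs.

Let $\lambda_0$ be the maximum of $h$ over product states. By St{\o}rmer's theorem~\cite{Sto63}, a two-qubit operator that is nonnegative on product states is the sum of a positive operator and the partial transpose of a positive operator. Up to conjugation by $Y$, the partial transpose negates all three $\sigma^a$. Apply~\eqref{eq:signs} to the two parts of $\lambda_0-h$, and set $E_0=\lambda_0-h^{(0)}$. This gives $0\preceq E_0\preceq\Id$ and
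\[
d\lambda_0-H+2zE_0=2\Big((s+z)E_0-\sum_ah^{(a)}J_a\Big)\in\cone_1.
\]
Finally, $\lmax(H)\geq d\lambda_0$, as one sees by giving all leaves the same state.
\end{proof}

Our second certificate is accurate when the leaves have spin $s$.

\begin{lemma}\label{lem:kernel}
For odd $m\leq d+1$ there are real polynomials $a,b$ of degree $O(m)$ and a number $0\leq\eta=O(1/m^2)$ such that $a(\bJ^2)G_0+b(\bJ^2)G_1\in\cone_{O(m)}$, and
\[
b\leq1\ \text{ and }\ a-b\leq\eta\ \text{ on }[0,c],\qquad b(c)\geq1-2\eta.
\]
\end{lemma}
\begin{proof}
Let $\Lambda=(2s+1)/m\geq1$. Define an even polynomial $\kappa$ of degree $3(m-1)$ by
\[
\kappa\big((2s+1)\sin\theta\big)=\Big(\frac{\sin m\theta}{m\sin\theta}\Big)^3.
\]
Then $|\kappa(v)|\leq\min\{1,(\Lambda/|v|)^3\}$ for $|v|\leq2s+1$, and $\kappa(v)\geq(2/\pi)^3$ for $|v|\leq\Lambda$. The polynomial
\[
\rho(w)=\int_{w-1/2}^{w+1/2}v\,\kappa(v)^2\,dv
\]
is odd, and it is nonnegative for $w\geq0$. So $\rho(w)=w\gamma(w^2)$ for a polynomial $\gamma$ that is nonnegative on $[0,\infty)$. Such a polynomial $\gamma(y)$ is a sum of squares plus $y$ times a sum of squares, with degrees $O(m)$.

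Take an auxiliary spin $\bI$ of size $s$, and set $\Theta=\gamma((\bI+\bJ)^2+\frac14)$. This is a sum of squares as required in Lemma~\ref{lem:choi}. Regard $J_1,J_2,J_3$ for the moment as abstract generators of $\mathfrak{su}(2)$. Rotation-invariant polynomials in them are polynomials in $\bJ^2$, and those transforming as vectors are such polynomials times $\bJ$. Hence
\[
\tr[\Theta]=\alpha(\bJ^2),\qquad-\tr[I_a\Theta]=\beta(\bJ^2)J_a
\]
for polynomials $\alpha,\beta$ of degree $O(m)$. Restricting $G\succeq0$ to states symmetric in the leaves gives $G_0-2\sum_ah^{(a)}I_a\succeq0$. By Lemma~\ref{lem:choi},
\begin{equation}\label{eq:alphabeta}
\alpha(\bJ^2)G_0+\beta(\bJ^2)G_1\in\cone_{O(m)}.
\end{equation}

To compute $\alpha$ and $\beta$, let $\bJ$ have spin $t-\frac12\geq s$, so that $\bJ^2=y:=t^2-\frac14$. Then $\bI+\bJ$ has spins $w-\frac12$ for $w=t-s,t-s+1,\dots,t+s$. Each component has dimension $2w$, and on it $-2\,\bI\cdot\bJ=c+y-(w^2-\frac14)$. Taking traces gives
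\begin{equation}\label{eq:moments}
\alpha(y)=\frac{M_0(t)}t,\qquad y\beta(y)=\frac{(c+y)M_0(t)-M_2(t)}{2t},
\end{equation}
where $M_0(t)=\sum_w\rho(w)$ and $M_2(t)=\sum_w(w^2-\frac14)\rho(w)$. These rational identities hold for infinitely many $t$, hence for all $t\neq0$.

The range $y\in[0,c]$ corresponds to $t\in[\frac12,s+\frac12]$. There, since $v\kappa(v)^2$ is odd,
\[
0\leq M_0(t)=\int_{s+1/2-t}^{s+1/2+t}v\,\kappa(v)^2\,dv\leq M_*:=M_0(s+\tfrac12).
\]
The bounds on $\kappa$ give $M_*\geq(2/\pi)^6\Lambda^2/2$ and
\[
|M_2(t)|\leq2\int_0^{2s+1}(v+1)^2v\,\kappa(v)^2\,dv=O(\Lambda^4).
\]
So $\eta:=\max_t|M_2(t)|/(2cM_*)$ is $O(\Lambda^2/c)=O(1/m^2)$.

Write $x=y/c$. Obtain $a$ and $b$ by multiplying $\alpha$ and $\beta$ by the nonnegative polynomial $x^2(s+\frac12)/((1+\eta)M_*)$. Membership in $\cone_{O(m)}$ follows from~\eqref{eq:alphabeta}. The quantity $\chi=x(s+\frac12)/t$ increases from $0$ to $1$ on our range, and~\eqref{eq:moments} gives
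\[
b=\frac{\chi}{1+\eta}\Big(\frac{1+x}2\,\frac{M_0}{M_*}-\frac{M_2}{2cM_*}\Big),\qquad
a-b=\frac{\chi}{1+\eta}\Big(\frac{M_2}{2cM_*}-\frac{1-x}2\,\frac{M_0}{M_*}\Big).
\]
Thus $b\leq1$ and $a-b\leq\eta$. At $y=c$ we have $b\geq(1-\eta)/(1+\eta)\geq1-2\eta$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:rate}(2)]
A pseudo-state gives each Pauli term of $H$ a value in $[-1,1]$, which settles bounded $k$. If $k>d$, then $\las_k$ is exact. So assume that $k$ is large and $d\geq k$. Let $m\leq d+1$ be odd, and evaluate $a,b,z$ at $\bJ^2$. We have the identity
\begin{align*}
G+\eta G_0+8\eta E_0={}&(aG_0+bG_1)+(1-b)(G+2zE_0)\\
&+(\eta-a+b)G_0+2\big(4\eta-z(1-b)\big)E_0.
\end{align*}
The polynomials $1-b$ and $\eta-a+b$ are nonnegative on $\Omega$. So is $4\eta-z(1-b)$, because $z\leq0$ on $[0,c']$ and $z(c)(1-b(c))\leq4\eta$. By Lemmas~\ref{lem:coarse} and~\ref{lem:kernel}, all four summands lie in $\cone_{O(m)}$.

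Adding the positive one-qubit operator $\eta(d-G_0)+8\eta(1-E_0)$ and using Lemma~\ref{lem:cone} gives $G+\eta(d+8)\in\Sigma_{O(m)}$. Choose $m=\Theta(k)$ small enough that this cone lies in $\Sigma_k$. By~\eqref{eq:dual},
\[
\nu_k(H)-\lmax(H)\leq\eta(d+8)=O(d/k^2).\qedhere
\]
\end{proof}

\appendix

\section{Quantum Max Cut on Double Stars}\label{sec:double}

We replace the center of the star by a logical qubit encoded in three physical qubits. Encodings of this kind are standard in perturbative gadgets for the Heisenberg model~\cite{CM16}. The point to check is that the level of a pseudo-state is preserved.

\begin{proof}[Proof of Theorem~\ref{thm:qmc}]
Take $N=16k+1$, and let $P_{ij}=(\Id-S_{ij})/2=(\Id-\bs_i\cdot\bs_j)/4$. Replace the center by a path $a,b,c$. The operator $H^{(0)}=P_{ab}+P_{bc}$ has eigenvalues $\frac32$, $\frac12$ and $0$. Its top eigenspace is the doublet in which $a,c$ have spin $1$ and the total spin is $\frac12$. Let $V$ be a rotation-covariant isometry from the old center onto this doublet. Projecting each spin onto the total spin gives
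\[
V^\dagger\bs_aV=\tfrac23\bs_0,\qquad V^\dagger\bs_bV=-\tfrac13\bs_0.
\]
Define
\[
H^{(1)}=3\sum_{i\in A}P_{ai}+6\sum_{i\in B}P_{bi}+6\sum_{i\in C}P_{ai},\qquad H=\Delta H^{(0)}+H^{(1)}.
\]
This is a QMC instance on a double star with centers $a,b$ and $3N+4=48k+7$ vertices. The operator $H'=V^\dagger H^{(1)}V$ equals $H_N$ plus a constant. By Theorem~\ref{thm:main}, $\varepsilon:=\nu_k(H')-\lmax(H')\geq N^{-O(N)}$.

Let $\omega$ be an optimal level-$k$ pseudo-state for $H'$, and set $\omega'(F)=\omega(V^\dagger FV)$. Complete $V_1=V$ to four isometries $V_1,\dots,V_4$ with orthogonal ranges that span the space of $a,b,c$. Then
\[
V^\dagger Q^\dagger QV=\sum_l(V_l^\dagger QV)^\dagger(V_l^\dagger QV).
\]
The map $Q\mapsto V_l^\dagger QV$ does not increase degree. Indeed, it sends the identity on $a,b,c$ to a scalar, and any other operator on them to a one-qubit operator. So $\omega'$ is a level-$k$ pseudo-state, and
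\[
\nu_k(H)\geq\tfrac32\Delta+\lmax(H')+\varepsilon.
\]

Let $M=\|H^{(1)}\|=O(N)$ and $\Delta>M$. Consider a unit vector whose component outside the range of $V$ has norm $r$. Since $\lmax(H')\geq0$, its energy is at most
\[
\tfrac32\Delta-\Delta r^2+\lmax(H')+2Mr+Mr^2\leq\tfrac32\Delta+\lmax(H')+\frac{M^2}{\Delta-M}.
\]
Choose an integer $\Delta=N^{O(N)}$ for which the last term is at most $\varepsilon/2$. Then $\nu_k(H)-\lmax(H)\geq\varepsilon/2$, while $\lmax(H)\leq N^{O(N)}$. This proves the theorem.
\end{proof}

\end{document}
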